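# When Is a Sinkhorn-Normalized Kernel a Heat Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric Sinkhorn normalization turns the Gaussian kernel on a shape into an operator $Q$ that is symmetric, positive and mass-preserving, as heat diffusion is. We ask whether $Q$ actually equals $e^{-\Delta}$ for some Laplacian $\Delta$, local or not, with non-negative weights. On round spheres it does, by a classical theorem. We prove that this is exceptional. At small bandwidths, the answer is negative on every shape with a boundary and on every surface with a saddle point: a connected smooth surface must be closed and convex to qualify. Saddles violate the first of an infinite sequence of curvature conditions, which also excludes a generic closed submanifold of any positive dimension. These failures persist on all sufficiently fine discretizations.

## 1 Introduction

**Heat-like Smoothing.** Point clouds and voxel masks come with cheap convolution kernels but no canonical Laplacian. Kessler, Magnet and Feydy (2026) propose to rescale such kernels so that they can stand in for heat diffusion. For a compactly supported measure $\mu$ on $\mathbb R^d$ and a bandwidth $\sigma>0$, their Gaussian operator is

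$$Q_\sigma f(x)=\lambda(x)\int e^{-|x-y|^2/2\sigma^2}\lambda(y)f(y)\,d\mu(y),$$

where $\lambda>0$ is determined by $Q_\sigma1=1$. It is self-adjoint, has spectrum in $[0,1]$, and preserves mass and positivity.

**The Missing Axiom.** The operator $\Delta=-\log Q_\sigma$ is symmetric, positive semi-definite and zero on constants. A Laplacian must satisfy one more axiom: its off-diagonal entries are non-positive. As those authors note, this holds exactly when all powers $Q_\sigma^t$, $t>0$, preserve positivity. They do not examine when that happens.

Positivity is the advantage of $Q_\sigma$ over spectral truncation, so it is natural to ask whether it survives when one step is split into shorter ones. *On which shapes is $Q_\sigma$ a true heat operator?*

**Contributions.** We show that the answer is governed by the way the shape sits in space.

- **Boundaries.** There is a universal integer $m$ such that, on every shape with a boundary, $Q_\sigma^{1/m}$ fails to preserve positivity for all small $\sigma$ (Theorem 4.3).
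- **Curvature.** On a closed submanifold, the quartic $|\mathrm{II}(p,p)|^2$ built from the second fundamental form must be a sum of fourth powers of linear forms. There is a similar condition in every higher even degree (Theorem 4.4).
- **Consequences.** Hypersurfaces of dimension at least two must be convex, generic shapes fail, and refining a sample does not remove the defect (Section 5).

## 2 Related Works

**Bi-stochastic Kernels.** The convergence of Sinkhorn-normalized kernels to a diffusion as $\sigma\to0$ is studied by Marshall and Coifman (2019), Wormell and Reich (2021), Cheng and Landa (2024) and Agarwal et al. (2025). The scaling $\lambda$ is expanded by Landa and Cheng (2023) on closed manifolds and by Kohli et al. (2024) near boundaries. Higher-order expansions appear in arXiv:2612.51171. Such approximations do not determine the sign of $Q_\sigma^t$.

**Markov Embedding.** Deciding whether a stochastic matrix is the exponential of a generator is a classical problem (Kingman, 1962). Criteria for a given finite matrix are provided by Jia (2016), Van-Brunt (2017) and Baake et al. (2025). We look for criteria in terms of the underlying geometry.

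**Exact Examples.** The closest earlier result is the infinite divisibility of the von Mises–Fisher law (Hartman and Watson, 1974; Hartman, 1976; Kent, 1977), which settles the sphere. We know of no earlier result for general submanifolds or domains.

**Borrowed Tools.** Positivity constraints on the higher coefficients of a generator go back to Pawula (1967). Our formal logarithm is an instance of backward error analysis (Hairer et al., 2006). We also use the exponential weights of Combes and Thomas (1973) and an analogue of the Jost solutions of scattering theory.

## 3 Warm-up: Grids and Point Clouds

**Regular Grids.** On $\mathbb Z$ with unit masses, $Q_\sigma$ is a convolution whose symbol is proportional to $\sum_j e^{-j^2/2\sigma^2}e^{ij\xi}$. Taking the logarithm of Jacobi's triple product gives

$$(\log Q_\sigma)_{0j}=\frac{(-1)^{j-1}}{2j\sinh(j/2\sigma^2)},\qquad j\ge1.$$

Every second weight has the wrong sign. This defect comes from the discretization, since on the whole line $Q_\sigma$ is the usual heat kernel.

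**Small Point Clouds.** Finite sets give a first hint of the role of convexity.

**Proposition 3.1 (Obtuse Angles).** *Fix distinct points $x_1,\dots,x_N\in\mathbb R^d$ with positive masses. If all angles $x_ix_kx_j$ are acute, then $-\log Q_\sigma$ is a Laplacian for all small $\sigma$. If one angle exceeds $\pi/2$, it fails to be one for all small $\sigma$.*

The proof is in Appendix D. A set without obtuse angles has at most $2^d$ points (Danzer and Grünbaum, 1962).

This proposition concerns bandwidths below the sampling distance. In practice the bandwidth covers many samples, so we turn to the continuous shape.

## 4 Theoretical Analysis

**Notations.** A *shape* is a compact smooth submanifold $\mathcal X\subset\mathbb R^d$ of dimension $n\ge1$, possibly with boundary. It carries a measure $\mu=\rho\,\mathrm{vol}$ with $\rho$ smooth and positive. The Gaussian has a positive Fourier transform, so $Q_\sigma$ is injective on $L^2_\mu$. Its powers are defined by the spectral theorem.

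**Definition 4.1 (Heat Operators).** We call $Q_\sigma$ a *heat operator* if $f\ge0$ implies $Q_\sigma^tf\ge0$ for every $t>0$. A shape is *admissible* if $Q_\sigma$ is a heat operator along some sequence $\sigma\to0$.

The generator may be non-local and may depend arbitrarily on $\sigma$. On a shape that is not admissible, every sufficiently small bandwidth fails.

**Spheres.** The following is a reformulation of known work.

**Proposition 4.2 (Hartman–Watson, Hartman, Kent).** *On a round sphere with uniform density, $Q_\sigma$ is a heat operator for every $\sigma$.*

Indeed, take the unit sphere and set $\kappa=\sigma^{-2}$, $\nu=(n-1)/2$. Then $Q_\sigma$ acts on harmonics of degree $l$ by the Bessel ratio $I_{l+\nu}(\kappa)/I_\nu(\kappa)$. The cited works show that $I_{\sqrt s}(\kappa)/I_0(\kappa)=e^{-\psi(s)}$ for a Bernstein function $\psi$. With $\Delta_S\geq 0$ the spherical Laplacian, $Q_\sigma^t=\exp(-t[\psi(\Delta_S+\nu^2)-\psi(\nu^2)])$ is therefore a mixture of heat kernels.

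**Boundaries.** Sinkhorn scaling restores the mass that a kernel loses at a boundary, but it cannot imitate a reflection.

**Theorem 4.3 (Boundary Obstruction).** *There is a universal integer $m$ with the following property. Let $\mu$ be compactly supported, with $r^n/C\le\mu(B(x,r))\le Cr^n$ for $x\in\operatorname{supp}\mu$ and $r\le1$. Suppose that, near some point $x_0$, it coincides with the measure of an $n$-dimensional shape whose boundary contains $x_0$. Then, for all small $\sigma$, $Q_\sigma^{1/m}$ does not preserve positivity.*

This covers all shapes with boundary, as well as polyhedral solids and open triangle meshes. The proof is in Appendix B. It shows that Gaussian tails force Brownian increments at short times, which is incompatible with a non-constant scaling near the boundary.

**Curvature.** Now let $\mathcal X$ be closed. Near a point $x_0$, write it as the graph over $T_{x_0}\mathcal X$ of a normal-valued function with Taylor series $h_2+h_3+\cdots$. Here $h_k$ is homogeneous of degree $k$, and $h_2(p)=\frac12\mathrm{II}(p,p)$. Let $B_k$ be the Bernoulli numbers.

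**Theorem 4.4 (Curvature Obstructions).** *For each $k\ge2$ there is a form $H_{k+2}$ of degree $k+2$ on $T_{x_0}\mathcal X$, whose coefficients are universal polynomials in those of $h_2,\dots,h_k$, with*

$$H_4(p)=\tfrac1{24}|\mathrm{II}(p,p)|^2,\qquad H_{k+2}(p)=2B_k\,h_2(p)\cdot h_k(p)+R_k(p)\quad(k\ge3),$$

*where $R_k$ depends only on $h_2,\dots,h_{k-1}$. If the closed shape is admissible, then at every point and for every $m\ge2$, $H_{2m}$ is a sum of $2m$-th powers of real linear forms.*

The proof is in Appendix C. Informally, $\log Q_\sigma$ contains the fourth-order term $\frac{\sigma^6}{24}|\mathrm{II}(\nabla,\nabla)|^2$. A Markov generator can produce such a term only through jumps, and a jump by $u$ contributes a positive multiple of $(u\cdot\nabla)^4$.

The conditions do not involve $\rho$, so no choice of smooth density can repair them.

## 5 Results

The following consequences are proved in Appendix D.

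**Surfaces and Solids.** No solid is admissible, by Theorem 4.3. For surfaces, the two theorems combine as follows.

**Corollary 5.1 (Convexity).** *A connected admissible hypersurface of dimension $n\ge2$ is the boundary of a convex body.*

**Generic Shapes.** Convexity is not sufficient. The higher conditions exclude arbitrarily small perturbations of the sphere.

**Corollary 5.2 (Generic Failure).** *Among the smooth embeddings of a closed manifold of positive dimension in $\mathbb R^d$, there is a $C^\infty$-open and dense set that is not admissible for any density.*

**Discretizations.** Unlike the grid artifact of Section 3, these defects do not fade under refinement.

**Corollary 5.3 (Persistence).** *Fix $\sigma$ and $t$ such that $Q_\sigma^t$ does not preserve positivity. There are continuous $f,g\ge0$ such that, for all discrete measures $\mu_j\to\mu$ converging weakly in a bounded region, the normalized matrices $Q_j$ satisfy $\lim_j\langle f,Q_j^tg\rangle_{\mu_j}<0$.*

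**Matrix Groups.** The quartic condition also applies in higher codimension.

**Corollary 5.4 (Unitary Groups).** *For $N\ge2$ and all large $\kappa$, the law on $U(N)$ with density proportional to $e^{\kappa\operatorname{Re}\operatorname{tr}g}$ does not belong to any continuous symmetric convolution semigroup of probability measures.*

## 6 Limitations

**Convex Shapes.** Our conditions are necessary, and we do not show that they are sufficient. In particular, we do not prove that the sphere is the only admissible connected hypersurface.

**Size of the Defect.** The bandwidth thresholds and the integer $m$ are not explicit. The obstructions concern small fractional powers. Integer powers of $Q_\sigma$ remain positive, and the guarantees of Kessler et al. are unaffected.

## 7 Conclusion and Future Works

At small bandwidths, the normalized Gaussian kernel is a true heat kernel only on exceptional shapes. Whether spheres are the only such connected hypersurfaces remains open.

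Other kernels may behave differently. On a line, exponential kernel matrices have tridiagonal inverses with non-positive off-diagonal entries, so their normalizations are exact implicit Euler steps. Their behavior on curved surfaces deserves study.

## A Estimates on the Sinkhorn Scaling

Set $G(x)=(2\pi)^{-n/2}e^{-|x|^2/2}$ and $K_\nu f(x)=\int G(x-y)f(y)\,d\nu(y)$. Call $\nu$ *$C_0$-regular* if all unit balls have mass at most $C_0$, and those centered on its support have mass at least $1/C_0$. Then $K_\nu$ is bounded and positive semi-definite on $L^2_\nu$.

Let $\nu_\sigma$ be $\sigma^{-n}$ times the image of $\mu$ under $x\mapsto(x-x_0)/\sigma$. In both theorems, these measures are uniformly regular for small $\sigma$. Normalization ignores constant factors, so we identify $Q_\sigma$ with $\lambda K_{\nu_\sigma}\lambda$, where $\lambda=1/K_{\nu_\sigma}\lambda$ on $\mathbb R^d$.

We write $P_t=e^{t\nabla^2/2}$ for the Euclidean heat semigroup and $P=P_1$.

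**Lemma A.1.** *Uniformly in $\sigma$, we have $1/C\le\lambda\le C$ on $\operatorname{supp}\nu_\sigma$, and $1/\lambda$ is bounded and Lipschitz on $\mathbb R^d$.*

*Proof.* Integrating $\lambda K_{\nu_\sigma}\lambda=1$ over a unit ball $B$ gives $c(\int_B\lambda\,d\nu_\sigma)^2\le C_0$. Hence $K_{\nu_\sigma}\lambda$ and its gradient are bounded, and $\lambda\ge1/C$. The lower mass bound then gives $K_{\nu_\sigma}\lambda\ge c$ on the support. ∎

**Lemma A.2.** *Let $\nu$ be $C_0$-regular, and let $a,b:\operatorname{supp}\nu\to[1/C_0,C_0]$ be continuous, with $K_\nu a=1/a$. Put $r=K_\nu b-1/b$. There are $C,\gamma>0$, depending only on $C_0$ and the dimensions, such that on the support*

$$|a(x)-b(x)|\le C\sup_y e^{-\gamma|x-y|}|r(y)|.$$

*Proof.* The difference $w=b-a$ solves $(K_\nu+\frac1{ab})w=r$, and $K_\nu+\frac1{ab}\succeq C_0^{-2}$.

Let $\omega=e^{-2\gamma|\cdot-x|}$. Schur's test gives $\|\omega K_\nu\omega^{-1}-K_\nu\|\le C\gamma$. For small $\gamma$, it follows that $\|\omega w\|\le2C_0^2\|\omega r\|$ in $L^2_\nu$. Therefore

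$$|K_\nu w(x)|\le C\|\omega w\|\le C'\sup_y e^{-\gamma|x-y|}|r(y)|.$$

We conclude with $w=ab(r-K_\nu w)$. ∎

**Lemma A.3.** *Let $\nu_j\to\nu$ vaguely, with uniformly bounded mass on unit balls. Let continuous functions $a_j\to a$ converge locally uniformly and be uniformly bounded on $\operatorname{supp}\nu_j$. Suppose that $T_j=a_jK_{\nu_j}a_j$ has spectrum in $[0,1]$. Then so does $T=aK_\nu a$, and for $t>0$ and $f,g\in C_c(\mathbb R^d)$,*

$$\langle f,T_j^tg\rangle_{\nu_j}\to\langle f,T^tg\rangle_\nu.$$

*Proof.* For integer $t\ge0$, these are multiple integrals with uniformly small Gaussian tails, so they converge. The cases $t=0,1$ give $0\preceq T\preceq I$. For general $t$, approximate $s^t$ uniformly on $[0,1]$ by polynomials. ∎

## B Proof of Theorem 4.3

**Reduction to a Half-line.** Normalize $\rho(x_0)=1$. As $\sigma\to0$, $\nu_\sigma$ converges vaguely to Lebesgue measure on a half-space $\mathbb R_+\times\mathbb R^{n-1}$. By Lemma A.1, every sequence of bandwidths tending to zero has a subsequence along which $\lambda\to a$ locally uniformly. The limit solves the Sinkhorn equation and is bounded above and below on the half-space.

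Lemma A.2 with $r=0$ shows that such a solution is unique. It is therefore invariant under translations parallel to the boundary, and equals the unique such solution of

$$a\,P(a\mathbf 1_{\mathbb R_+})=1$$

in one variable. This function is smooth, with bounded derivatives on $\mathbb R_+$. Lemma A.2 with $b=1$ gives $|a(x)-1|\le Ce^{-\gamma x}$ there.

The limit operator is $T\otimes P$, where $T=aPa$ on $L^2(\mathbb R_+)$ does not depend on $\mu$. By Lemma A.3, it suffices to find one $m$ such that $T^{1/m}$ does not preserve positivity.

Suppose there is none. Below, $t=1/m$ with $m\ge2$. The operators $T^{j/m}$ extend to non-negative measurable functions by monotone convergence, and the extensions respect composition.

**Exponential Eigenfunctions.** Put $V=a^2\mathbf 1_{\mathbb R_+}$ and $A_\theta W(x)=PW(x+\theta)$. Then

$$T(ae^{\theta x}W)=e^{\theta^2/2}ae^{\theta x}A_\theta(VW).$$

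Let $\mathcal B$ be the space of measurable functions on $\mathbb R$ with finite norm $\sup e^{\gamma x}|w(x)|$. It contains $V-1$, and $\|A_\theta\|_{\mathcal B}\le e^{\gamma^2/2-\gamma\theta}$. For large $\theta$, the equation

$$w=A_\theta(V-1)+A_\theta(Vw)$$

thus has a unique solution $w_\theta\in\mathcal B$. Differentiating the Gaussian shows that $w_\theta$, $w_\theta'$ and $w_\theta''$ are $O(e^{-\gamma\theta})$ in $\mathcal B$. So

$$u_\theta=ae^{\theta x}(1+w_\theta)$$

is positive on $\mathbb R_+$ and satisfies $Tu_\theta=e^{\theta^2/2}u_\theta$.

Every bounded solution of $W=A_\theta(VW)$ is a multiple of $1+w_\theta$. To see this, write

$$W=A_\theta^NW+\sum_{j=1}^NA_\theta^j\big((V-1)W\big).$$

The sum converges in $\mathcal B$. The derivative of $A_\theta^NW$ is $O(N^{-1/2})$, so its limit is a constant $c$. Hence $W-c\in\mathcal B$, and uniqueness gives $W=c(1+w_\theta)$.

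**Fractional Powers.** Let $U=T^tu_\theta$, possibly infinite. We have $TU=e^{\theta^2/2}U$ and $T^{1-t}U=e^{\theta^2/2}u_\theta$.

On $J=[y,y+1]\subset\mathbb R_+$, the first identity gives $U\ge c_\theta\int_JU$ almost everywhere. The second identity and $T^{1-t}\succeq T$ then give

$$C_\theta e^{\theta y}\ge\langle\mathbf 1_J,T^{1-t}U\rangle\ge c_\theta\langle\mathbf 1_J,T\mathbf 1_J\rangle\int_JU\ge c_\theta'\int_JU.$$

Thus $W=U/(ae^{\theta x})$ has bounded integrals over unit intervals. The equation $W=A_\theta(VW)$ extends it to a bounded solution on $\mathbb R$. So $U$ is a non-negative multiple of $u_\theta$, and iterating $m$ times identifies the factor:

$$T^tu_\theta=e^{t\theta^2/2}u_\theta.\tag{1}$$

**Gaussian Increments.** The positive bilinear form $\langle f,T^tg\rangle$ is represented by a symmetric Radon measure $\pi_t$ on $\mathbb R_+^2$. Put $Z=(y-x)/\sqrt t$. Apply (1) with $\theta=s/\sqrt t$, for fixed $s>0$. For $0\le\psi\in C_c(\mathbb R_+)$, we obtain

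$$\iint\psi(x)\frac{a(y)}{a(x)}e^{sZ}\,d\pi_t\longrightarrow e^{s^2/2}\int\psi\qquad(t\to0).\tag{2}$$

By symmetry of $\pi_t$, this implies for all $R,s>0$ that

$$\limsup_{t\to0}\iint_{\min(x,y)\le R}e^{s|Z|}\,d\pi_t<\infty.\tag{3}$$

The left sides of (2) are therefore holomorphic and eventually uniformly bounded on $|s|<1$. By Vitali's theorem, their second derivatives at $0$ converge. Since $a(y)/a(x)=1+O(\sqrt t|Z|)$,

$$\iint\psi(x)Z^2\,d\pi_t\longrightarrow\int\psi.\tag{4}$$

By linearity, (4) also holds for signed $\psi$.

**Contradiction.** Let $u=u_\theta$, $v=u_\eta$ and $\varphi\in C_c^\infty(0,\infty)$. By (1) and symmetry,

$$(e^{t\theta^2/2}-e^{t\eta^2/2})\int\varphi uv=-\frac12\iint\big(\varphi(y)-\varphi(x)\big)\big(v(x)u(y)-u(x)v(y)\big)\,d\pi_t.$$

The integrand vanishes unless $\min(x,y)\le R$, for some $R$. There it equals $tZ^2[\varphi'(vu'-uv')](x)+O(t^{3/2}e^{C|Z|})$. Dividing by $t$ and using (3) and (4) gives

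$$(vu'-uv')'=(\theta^2-\eta^2)uv.$$

So $u_\theta''/u_\theta-\theta^2$ does not depend on $\theta$. But it equals $2\theta a'/a+a''/a+o(1)$ as $\theta\to\infty$. Hence $a$ is constant on $\mathbb R_+$. This is impossible, because $P\mathbf 1_{\mathbb R_+}$ is not constant there. ∎

## C Proof of Theorem 4.4

We work in the rescaled setting of Appendix A and write $Q=Q_\sigma$. Fix an order $N\geq2$. The superscript $\le N$ denotes truncation of a formal series in $\sigma$, and $\langle x\rangle=1+|x|$. Constants $C$ and $M$ do not depend on $\sigma$.

**Expansion of the Scaling.** For smooth $f$ on $\mathcal X$, Laplace's method gives a uniform expansion

$$(2\pi\sigma^2)^{-n/2}\int e^{-|x-y|^2/2\sigma^2}f(y)\,d\mathrm{vol}(y)\sim f(x)+\sum_{j\ge1}\sigma^{2j}f_j(x)$$

with smooth coefficients. Take $b=\rho^{-1/2}(1+\sum_{j=1}^N\sigma^{2j}\alpha_j)$, with $\alpha_j$ smooth on $\mathcal X$. The coefficient of $\sigma^{2j}$ in $bK_{\nu_\sigma}b$ is $2\alpha_j$ plus a function of the earlier terms. We can therefore arrange that $bK_{\nu_\sigma}b=1+O(\sigma^{2N+2})$. Lemmas A.1 and A.2 give $\lambda=b+O(\sigma^{2N+2})$ uniformly.

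**The Kernel in a Chart.** Parametrize the rescaled shape near $0$ by $x\mapsto(x,h(\sigma x)/\sigma)$ for $|x|<r/\sigma$, with Jacobian $J$. Define $E:L^2(\mathbb R^n)\to L^2_{\nu_\sigma}$ by $Eu=u/\sqrt{\rho J}$ on the chart and $Eu=0$ elsewhere.

With $A=\lambda\sqrt{\rho J}$, the kernel of $E^*QE$ on the chart is $G(x-y)e^{S_\sigma(x,y)}$, where

$$S_\sigma(x,y)=\log A(x)+\log A(y)-\frac{|h(\sigma x)-h(\sigma y)|^2}{2\sigma^2}.$$

This function is bounded above. It has a Taylor expansion $S=\sum_{k\ge2}\sigma^kS_k$, with remainders bounded by polynomials in $x,y$. At order $k$, the terms $\log A$ contribute polynomials of degree at most $k$. So $\deg S_k\le k+2$, and its part of degree $k+2$ is

$$S_k^{\rm top}=-\frac12\sum_{i+j=k+2}\big(h_i(x)-h_i(y)\big)\cdot\big(h_j(x)-h_j(y)\big).\tag{5}$$

Let $\mathcal K$ be the formal series of operators with kernel $Ge^S$. Then

$$\|QEu-E\mathcal K^{\le N}u\|\le C\sigma^{N+1}\|\langle x\rangle^Mu\|.\tag{6}$$

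Indeed, the part of $u$ supported in $|x|>r/2\sigma$ is controlled by the weight. For the remaining part, the kernels differ on the chart by at most $C\sigma^{N+1}G(x-y)$ times a polynomial, and Schur's test applies. Points off the chart lie at distance at least $c/\sigma$ and contribute an exponentially small error.

**A Formal Logarithm.** Let $\mathcal W_j$ be the span of the operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le j$. Since $[\mathcal W_i,\mathcal W_j]\subset\mathcal W_{i+j-2}$, the series $\sum_{k\ge2}\sigma^kD_k$ with $D_k\in\mathcal W_{k+2}$ form a Lie algebra $\mathfrak g$.

Put $L=\frac12\nabla^2$. The map $\operatorname{ad}L$ is nilpotent on each $\mathcal W_j$, and $e^{z\operatorname{ad}L}$ substitutes $x+z\partial$ for $x$. For $D\in\mathfrak g$, define

$$e^{z(L+D)}=U_zP_z,\qquad\partial_zU_z=U_z\,(e^{z\operatorname{ad}L}D),\qquad U_0=I.$$

Each coefficient of $U_z$ is a differential operator, polynomial in $x$ and $z$. Uniqueness for this equation gives $U_{1+z}=U_1\,(e^{\operatorname{ad}L}U_z)$.

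**Lemma C.1.** *There is $D\in\mathfrak g$ such that $\mathcal K=e^{L+D}$.*

*Proof.* For a polynomial $f(x,y)$, let $[f]_s$ be the formal operator with kernel $fGe^{sS}$. If $g$ depends only on $y$, differentiating the kernel in $x_j$ gives the second of the rules

$$[x_jf]_s=x_j[f]_s,\qquad[y_jg]_s=(x_j+\partial_j)[g]_s-s[g\,\partial_{x_j}S]_s.$$

Each application lowers the degree or raises the order in $\sigma$, so the process terminates at every order. Since $\deg\partial_{x_j}S_k\le k+1$, it yields

$$[f]_s=\Big(f(x,x+\partial)+\sum_{k\ge2}\sigma^kY_k\Big)[1]_s,\qquad Y_k\in\mathcal W_{k+\deg f},$$

with the factors $x$ placed on the left in the first term. Applying this to each $S_k$ gives $\partial_s[1]_s=Y(s)[1]_s$ for some $Y(s)\in\mathfrak g$.

By Duhamel's formula, $e^{L+D(s)}$ solves the same equation, with the same initial value $P$, provided that

$$\int_0^1e^{\tau\operatorname{ad}(L+D(s))}D'(s)\,d\tau=Y(s),\qquad D(0)=0.$$

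At order $k$, this reads

$$\int_0^1e^{\tau\operatorname{ad}L}D_k'(s)\,d\tau=S_k(x,x+\partial)+Z_k(s),\tag{7}$$

where $Z_k(s)\in\mathcal W_{k+2}$ is built from $S_2,\dots,S_{k-1}$, and $Z_2=0$. The map on the left is unipotent on $\mathcal W_{k+2}$, hence invertible. We solve order by order and take $D=D(1)$. ∎

**The Forms $H_k$.** Let $d_k(x,p)$ be the leading symbol of $D_k$, that is, its class modulo $\mathcal W_{k+1}$ with $p$ in place of $\partial$. Define $H_{k+2}(p)=d_k(0,p)$. Then $D_k-H_{k+2}(\partial)$ has differential order at most $k+1$.

Leading symbols of products and commutators depend only on the leading symbols of the factors. Hence $d_k$ is a universal polynomial function of $S_2^{\rm top},\dots,S_k^{\rm top}$. By (7),

$$\int_0^1d_k(x+\tau p,p)\,d\tau=S_k^{\rm top}(x,x+p)+(\text{terms in }h_2,\dots,h_{k-1}).$$

Put $x=tp$. For $k\ge3$, equation (5) shows that the terms containing $h_k$ are $h_2(p)\cdot h_k(p)$ times

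$$-(2t+1)\big((t+1)^k-t^k\big)=(t+1)^k+t^k-2\big((t+1)^{k+1}-t^{k+1}\big).$$

The Bernoulli polynomials satisfy $\int_t^{t+1}B_j(s)\,ds=t^j$, and $B_j(0)=B_j(1)=B_j$ for $j\ge2$. These terms therefore contribute $2B_k\,h_2(p)\cdot h_k(p)$ to $d_k(0,p)$.

For $k=2$, equation (5) has an extra factor $\frac12$, and we get $H_4=B_2|h_2|^2=\frac1{24}|\mathrm{II}(p,p)|^2$.

**The True Logarithm.** The spectrum of $Q$ accumulates at $0$, so (6) does not directly control $\log Q$. We use complex times and a classical contour integral.

**Lemma C.2.** *Let $v_z\in L^2$ be holomorphic near the strip $|\operatorname{Re}z|\le\frac12$, with polynomial growth on it. Then*

$$\|Q^{1/2}v_0'-(Q^{1/2}\log Q)v_0\|\le\frac\pi2\int_{\mathbb R}\frac{\|v_{1/2+is}-Qv_{-1/2+is}\|}{\cosh^2\pi s}\,ds.$$

*Proof.* The function $\Gamma(z)=Q^{1/2-z}v_z$ is continuous on the strip and holomorphic inside. Integrating $\pi^2\Gamma(z)/\sin^2\pi z$ around the strip gives

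$$\Gamma'(0)=\frac\pi2\int_{\mathbb R}\frac{\Gamma(\frac12+is)-\Gamma(-\frac12+is)}{\cosh^2\pi s}\,ds.$$

The claim follows because $Q^{-is}$ is unitary. ∎

Let $g$ be a polynomial times $e^{-|x|^2/2}$, and put $u_z=U_z^{\le N}P_zg$ for $\operatorname{Re}z>-1$. Its Fourier transform is a polynomial in $(\sigma,z,\xi)$ times $e^{-(1+z)|\xi|^2/2}$. All its polynomially weighted norms thus grow at most polynomially on the strip.

The formal identity $\mathcal KU_zP_z=U_{z+1}P_{z+1}$ and (6) give

$$\|Eu_{1/2+is}-QEu_{-1/2+is}\|\le C\sigma^{N+1}\langle s\rangle^M.$$

Lemma C.2 with $v_z=Eu_z$ now yields

$$(Q^{1/2}\log Q)Eg=Q^{1/2}E(L+D^{\le N})g+O(\sigma^{N+1}).\tag{8}$$

**Testing Positivity.** Let $w\ge0$ be a form of degree $2m\geq4$ on $\mathbb R^n$, and take $N=2m-2$. Write $w(x-y)=\sum_if_i(x)g_i(y)$ with polynomials $f_i,g_i$. View them as functions of the tangential coordinates on $\mathbb R^d$, and set

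$$\Phi=e^{-|\cdot|^2/2},\qquad F_i=\lambda\Phi f_i,\qquad G_i=\lambda\Phi g_i,\qquad\Theta(t)=\sum_i\langle F_i,Q^tG_i\rangle.$$

The function $\sum_iF_i(x)G_i(y)$ is non-negative and vanishes on the diagonal. Thus $\Theta(0)=0$. If $Q$ is a heat operator, then $\Theta(t)\ge0$, as one sees by approximating all $F_i,G_i$ by step functions on a common partition.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$ on $\mathbb R^d$. It contains $\Phi f_i$ and does not depend on $\sigma$. The map $\mathcal S:\mathcal H\to L^2_{\nu_\sigma}$, $\mathcal Sf=\lambda f$, satisfies $\mathcal S\mathcal S^*=Q$. By polar decomposition, $F_i=Q^{1/2}F_i^\sharp$ with $\|F_i^\sharp\|\le\|\Phi f_i\|_{\mathcal H}$. Consequently, $\Theta$ is differentiable at $0$, with

$$\Theta'(0)=\sum_i\langle F_i^\sharp,(Q^{1/2}\log Q)G_i\rangle.$$

Expanding in the chart gives $F_i=E(\varphi_\sigma f_i)+O(\sigma^{N+1})$ in $L^2$, and likewise for $G_i$. Here $\varphi_\sigma$ is $e^{-|x|^2/2}$ times a polynomial in $(\sigma,x)$ that equals $1$ at $\sigma=0$. Since $\|Q^{1/2}\log Q\|\le1$, equation (8) gives

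$$\Theta'(0)=\int\varphi_\sigma(x)\Big[(L+D^{\le N})_y\big(\varphi_\sigma(y)w(x-y)\big)\Big]_{y=x}dx+O(\sigma^{N+1}).$$

Operators of order below $2m$ contribute nothing on the diagonal. Only $\sigma^NH_{2m}(\partial)$ remains, so

$$\Theta'(0)=\pi^{n/2}\sigma^{2m-2}\,H_{2m}(\partial)w+O(\sigma^{2m-1}).$$

On an admissible shape, we conclude that $H_{2m}(\partial)w\ge0$ for every non-negative form $w$.

Finally, sums of $2m$-th powers of linear forms make up a closed convex cone (Reznick, 1992). If $H_{2m}$ lay outside it, separation would give a form $w$ with $H_{2m}(\partial)w<0$ and $(u\cdot\partial)^{2m}w=(2m)!\,w(u)\ge0$ for all $u$. This is a contradiction. ∎

## D Remaining Proofs

**Proposition 3.1.** Since $Q_{ii}=\lambda_i^2m_i\le1$, the off-diagonal entries of $Q$ tend to zero with $\sigma$. Hence $Q\to I$, and $Q_{ij}$ is comparable to $e^{-|x_i-x_j|^2/2\sigma^2}$.

Suppose all angles are acute, and put $R=Q-I$. For some $\eta\to0$, all entries of $R$ are at most $\eta$ in modulus, and $R_{ik}R_{kj}\le\eta R_{ij}$ for distinct indices. Erasing loops and then shortening paths gives $|(R^l)_{ij}|\le(N\eta)^{l-1}R_{ij}$ for $i\ne j$. The first term of the logarithmic series dominates, so $(\log Q)_{ij}>0$.

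Conversely, suppose the off-diagonal part $A$ of $\log Q$ is non-negative along a sequence $\sigma\to0$. Eventually all entries of $\log Q$ have modulus at most $1$, and then $e^{-1}e^A\le Q\le e\,e^A$ entrywise.

For $i\ne j$, let $\omega_{ij}$ be the largest product of entries of $A$ along a path from $i$ to $j$. A simple path attains it, so $\omega_{ij}/N!\le(e^A)_{ij}\le e^N\omega_{ij}$. As $\omega_{ij}\ge\omega_{ik}\omega_{kj}$, we get $Q_{ij}\ge cQ_{ik}Q_{kj}$. Letting $\sigma\to0$ gives $|x_i-x_j|^2\le|x_i-x_k|^2+|x_k-x_j|^2$. ∎

**Corollary 5.1.** The shape is closed by Theorem 4.3. By Theorem 4.4, $\mathrm{II}(p,p)^2=\sum_j(u_j\cdot p)^4$, so the zero set of $\mathrm{II}$ is a linear subspace. This excludes indefinite forms, so all sectional curvatures are non-negative. By Sacksteder (1960), a closed connected smooth hypersurface of dimension at least two with this property bounds a convex body. ∎

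**Corollary 5.2.** Consider the embeddings for which some $H_{2m}$ takes a negative value at some point. They form an open set, and none is admissible.

For density, choose a point and a vector with $h_2(p)\ne0$, for instance at a point farthest from the origin. Let $k\ge4$ be even, so that $B_k\ne0$. Adding a suitable form $g$ to $h_k$ makes $H_{k+2}(p)$ negative.

To realize this change, add $\chi(x/\delta)g(x)$ to the graph, where the cutoff $\chi$ equals $1$ near $0$. This leaves $h_2,\dots,h_{k-1}$ unchanged and is $O(\delta)$ in $C^{k-1}$. Since $k$ is arbitrarily large, the set is dense. ∎

**Corollary 5.3.** By density, there are continuous $f,g\ge0$ with $\langle f,Q_\sigma^tg\rangle_\mu<0$. At a fixed bandwidth, the Sinkhorn scalings converge uniformly on bounded sets under weak convergence (Kessler et al., 2026, Appendix C). Lemma A.3 applies. ∎

**Corollary 5.4.** On $U(N)\subset\mathbb C^{N\times N}$ with Haar measure, $Q_\sigma$ is convolution with this law for $\kappa=\sigma^{-2}$. A symmetric convolution semigroup through it would consist of its powers. It thus suffices to show that $U(N)$ is not admissible.

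At the identity, $\mathrm{II}(p,p)=p^2$. Restrict to a $2\times2$ block $p=i(tI+u_1\Sigma_1+u_2\Sigma_2)$, with Pauli matrices $\Sigma_1,\Sigma_2$. Then

$$\tfrac12|p^2|^2=t^4+6t^2|u|^2+|u|^4.$$

Suppose this equals $\sum_j(a_jt+b_ju_1+c_ju_2)^4$. Comparing coefficients gives $\sum a_j^4=\sum a_j^2b_j^2=\sum b_j^4=1$, so $b_j^2=a_j^2$ for all $j$. Likewise $c_j^2=a_j^2$. The coefficient of $u_1^2u_2^2$ would then be $6$, whereas it is $2$. Theorem 4.4 concludes the proof. ∎
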